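# Memory flows under load: escape law and sequence capacity of input-driven Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential input-driven Hopfield network of Betteti et al. has been analyzed for orthogonal memories and infinitely separated timescales, where a scalar map describes the loss of stability of each retrieved memory. We prove an escape theorem for the full network, with a positive timescale ratio, weak noise, and orthogonal or random memories. It shows that the state leaves at the predicted time and reaches the successor, with errors that do not grow with the number of neurons or of transitions. For long random sequences, cross-talk becomes a self-coupling of the neurons, and the scalar map must be replaced by an explicit planar one. As a consequence, a network of $N$ neurons with saliency function $|z|^p$ has sequence capacity of order exactly $N^{1+p/2}$, and the largest admissible timescale ratio has order $1/\log N$. In the main example of Betteti et al., their gain threshold suffices for all sequence lengths up to an explicit multiple of $N^{3/2}$.

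## 1 Introduction

A Hopfield network recalls a pattern by relaxing to an equilibrium [Hopfield, 1982, 1984]. To recall a sequence it must also leave that equilibrium, which the models of Kleinfeld [1986] and Sompolinsky and Kanter [1986] achieve through delayed asymmetric couplings. The length of the sequences that can be stored has been studied for pairwise networks, where it is linear in the number of neurons [Düring et al., 1998], and for dense discrete-time networks, where it is much larger [Chaudhry et al., 2024, Mishima et al., 2026]. In continuous time, Karuvally et al. [2025] derive escape times and an exponential capacity for a softmax network, assuming negligible fast transients and Markovian transitions. Herron et al. [2023] find numerically that slow modulation of symmetric couplings supports long sequences, without determining a scaling law.

The work closest to ours is Betteti et al. [2026b], which adds slow saliency feedback to the input-driven plasticity (IDP) model [Betteti et al., 2025, 2026a]. Its Theorem 1 gives the time at which a memory equilibrium of the frozen fast subsystem loses stability, and the saliency of the successor at that time. The theorem concerns orthogonal memories, two nonzero saliencies, and the singular limit. It does not show that a solution of the full system leaves at that time or arrives at the successor. Random memories are treated by simulation, and the dependence of retrieval on sequence length is posed as an open problem.

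In this paper we prove an escape theorem for the full system and use it to determine the order of the capacity. We make three contributions. First, we show that the cross-talk of a long random sequence acts as a scalar self-coupling, uniformly over all states of the network (Proposition 1). Second, we derive the escape condition and saliency update in the presence of this term, and prove that the noisy network follows them through repeated transitions (Theorem 1). The formulas of Betteti et al. [2026b] are the case of zero load. Third, we obtain matching orders for the sequence length and for the timescale separation (Theorem 2), with an explicit constant in their main example (Corollary 3).

## 2 The sequential IDP Hopfield model

We describe the model and the known escape condition here. The precise assumptions on the nonlinearities are in Appendix A.

**The two-timescale dynamics.** For $u,v\in\mathbb R^N$ write $\langle u,v\rangle=u^\top v/N$, $\|u\|^2=\langle u,u\rangle$ and $u\otimes u=uu^\top/N$. For matrices, $\|\cdot\|$ is the operator norm. The norms $|\cdot|_2$ and $|\cdot|_\infty$ are not normalized.

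The memories $\xi^\mu\in\{\pm1\}^N$ are the nodes of a transition graph with $L$ edges, which is a disjoint union of directed paths and cycles without loops. We call the memories *random* if all their entries are independent and uniform. The network is

$$
\begin{cases}
\varepsilon\,dx=\bigl(-x+W(z)\Psi(x)\bigr)\,dt+\sigma\sqrt\varepsilon\,dB,\\[1mm]
\dot z_\mu=-z_\mu+\kappa\sum_{\nu\to\mu}\langle\xi^\nu,\Psi(x)\rangle,
\end{cases}
\qquad W(z)=\sum_\mu\phi(z_\mu)\,\xi^\mu\otimes\xi^\mu. \tag{1}
$$

Here $\Psi_i(x)=\psi(x_i)$, $\varepsilon$ is the timescale ratio, $\kappa>0$ is the gain, and $B$ is a standard Brownian motion in $\mathbb R^N$, independent of the memories. The saliency function $\phi$ behaves like $|s|^p$ near zero, with $p\ge1$. Admissible activations include Tanh and SmoothF, $\psi(s)=s/(1+|s|)$. For $\sigma=0$, (1) is the model of Betteti et al. [2026b], whose simulations also add weak noise to the fast equation.

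Define
$$
f(\gamma)=\frac{\gamma}{\psi(\gamma)},\qquad H(\alpha)=\frac1{\psi'(f^{-1}(\alpha))}\quad(\alpha>1).
$$
The network starts on a memory $\nu_0$. That is, $z_{\nu_0}(0)=Z_0>0$ with $\phi(Z_0)>1$, all other saliencies vanish, and $x(0)=f^{-1}(\phi(Z_0))\xi^{\nu_0}$. Isolated nodes keep zero saliency, so we discard them.

**The known escape condition.** For orthogonal memories, the equilibrium $f^{-1}(\phi(z_\nu))\xi^\nu$ loses stability when a competing saliency reaches $\phi(z_\mu)=H(\phi(z_\nu))$. Betteti et al. [2026b] evaluate this condition along the reduced slow flow and obtain a scalar update $Z\mapsto Z^+$.

Loss of stability does not by itself produce a transition. For orthogonal memories and $\sigma=0$, the line $\mathbb R\xi^{\nu_0}$ is invariant, and the network never leaves it. We therefore take $\sigma>0$. For scalar pitchfork bifurcations, it is known that noise which is not exponentially small removes the escape delay [Berglund and Gentz, 2002].

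## 3 Memory manifolds: the road in heavy traffic

With random memories, every edge of the graph is weakly driven at all times. Each contribution to $W(z)$ is small, but there may be far more of them than neurons. This section identifies their sum.

**Filtered activity.** Let $\dot y=-y+\kappa\Psi(x)$ with $y(0)=0$. Then $y(t)\in[-\kappa,\kappa]^N$ and

$$
z_\mu(t)=\sum_{\nu\to\mu}\langle\xi^\nu,y(t)\rangle+Z_0e^{-t}\,\mathbb 1_{\{\mu=\nu_0\}}. \tag{2}
$$

One vector in $\mathbb R^N$ thus determines all the saliencies. The contribution of the weak ones is measured by
$$
S_\tau(y)=\sum_{\nu\to\mu}\min\{|\langle\xi^\nu,y\rangle|,\tau\}^p\;\xi^\mu\otimes\xi^\mu ,
$$
where the sum is over all edges.

**Definition 1 (Isotropic memories).** The memories are *$(\lambda,\delta)$-isotropic with bound $\Lambda$* if, for some $\tau\in(0,\delta]$,

1. $|\langle\xi^\mu,\xi^\nu\rangle|\le\tau^3$ for all $\mu\ne\nu$;
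2. $\bigl\|S_\tau(y)-\lambda\|y\|^pI\bigr\|\le\delta$ for all $y\in[-\kappa,\kappa]^N$;
3. $\|S_\tau(y)\|\le\Lambda$ whenever $\|y\|\le\kappa$.

We call $\lambda\ge0$ the *load*. Orthogonal memories are $(0,\delta)$-isotropic with bound $1$ for every $\delta\in(0,1]$. Let $c_p$ be the $p$-th absolute moment of a standard Gaussian.

**Proposition 1 (Cross-talk of random memories).** *For every $\ell_0>0$ there are $\Lambda$ and $\delta_N\to0$ such that, with probability tending to one uniformly in $L\le\ell_0N^{1+p/2}$, random memories are $(\lambda_N,\delta_N)$-isotropic with bound $\Lambda$, where*
$$
\lambda_N=c_p\,L/N^{1+p/2}.
$$

The proof is in Appendix B. It separates large and small coefficients, a device that goes back to Bourgain [1999]. The scale $N^{1+p/2}$ is also the sample size that governs uniform approximation of marginal moments of order $p+2$ [Guédon and Rudelson, 2007, Vershynin, 2011].

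**Shifted branches and transitions.** For isotropic memories, $W(z)$ is close to $dI$ plus a sum over nearly orthogonal memories, where $d=\lambda\|y\|^p$. A source $\nu$ and its successor $\mu$ therefore have effective saliencies $\alpha=\phi(z_\nu)+d$ and $\beta=\phi(z_\mu)+d$. Moreover, any two sign vectors satisfy

$$
\Psi(a_1\xi^\nu+a_2\xi^\mu)=G_+(a)\xi^\nu+G_-(a)\xi^\mu,\qquad G_\pm(a)=\tfrac12\bigl(\psi(a_1+a_2)\pm\psi(a_1-a_2)\bigr). \tag{3}
$$

We will show that the fast jump stays near this plane and follows

$$
a_1'=-a_1+\alpha G_+(a),\qquad a_2'=-a_2+\beta G_-(a). \tag{4}
$$

## 4 Slow saliency dynamics: the engine under load

We now state the main results. Their proofs are in Appendices C and D.

**Reduced dynamics.** Suppose that a memory is entered with saliency amplitude $Z>0$ and with $\|y\|^2=Q\in[0,\kappa^2]$. Writing $w$ for the amplitude of the successor, we define the reduced dynamics by

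$$
\begin{gathered}
\dot w=-w+\kappa\psi(\gamma),\qquad w(0)=0,\qquad \gamma=f^{-1}(\alpha),\\
d=\lambda\bigl(Qe^{-2t}+w^2\bigr)^{p/2},\qquad \alpha=\phi(Ze^{-t})+d,\qquad \beta=\phi(w)+d.
\end{gathered} \tag{5}
$$

**Escape criterion and update map.** The escape time $T$ is the first solution of

$$
\phi(w(T))+d(T)=H\bigl(\phi(Ze^{-T})+d(T)\bigr). \tag{6}
$$

We call $(Z,Q)$ *regular* if $T$ exists, $\alpha>1$ and $d<1$ on $[0,T]$, and $\beta-H(\alpha)$ has positive derivative at $T$. The update is

$$
F_\lambda(Z,Q)=\bigl(w(T),\;Qe^{-2T}+w(T)^2\bigr). \tag{7}
$$

At $\lambda=0$, the variable $Q$ has no effect on $w$. Then (6) and the first component of (7) are the formulas of Betteti et al. [2026b, Theorem 1].

**Theorem 1 (Escape and saliency update in the full network).** *Let Assumptions 1–3 hold. Fix $\kappa$, $\lambda$, $\Lambda$, a compact set $\Omega$ of regular states, and $\eta>0$. There is $\delta>0$, independent of $N$, $L$ and $K$, with the following property.*

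*Let the memories be $(\lambda,\delta)$-isotropic with bound $\Lambda$, and let $0<\varepsilon,\sigma\le\delta$. Let $\nu_0\to\dots\to\nu_K$ be a walk in which repeated visits to a node, if any, are at least $1/\delta$ steps apart. Set*
$$
p_{\rm fail}=\frac{\sqrt N}{\sigma}\,e^{-\delta/\varepsilon}+\varepsilon^{-2}e^{-N/(2\sigma)}.
$$
*With probability at least $1-Kp_{\rm fail}$, there are times $0=t_0<t_1<\cdots$ and signs $s_k$ as follows. Put $Z_k=|z_{\nu_k}(t_k)|$ and $Q_k=\|y(t_k)\|^2$. For every $k<K$ such that $(Z_0,Q_0),\dots,(Z_k,Q_k)\in\Omega$, and with $\gamma,\beta,T$ computed from $(Z_k,Q_k)$:*

1. *(Fixation.) $\|x(t_k+t)-s_k\gamma(t)\xi^{\nu_k}\|\le\eta$ for $0\le t\le t_{k+1}-t_k-\eta$.*
2. *(Transition.) $|t_{k+1}-t_k-T|\le\eta$ and $\|x(t_{k+1})-s_{k+1}f^{-1}(\beta(T))\xi^{\nu_{k+1}}\|\le\eta$.*
3. *(Update.) $|(Z_{k+1},Q_{k+1})-F_\lambda(Z_k,Q_k)|_\infty\le\eta$.*

The signs reflect the usual identification of a memory with its negative.

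**Capacity and timescale separation.** Call a compact interval *trapping* if, at $\lambda=0$, its points are regular and the scalar update maps it into its interior. Section 5 gives examples.

**Theorem 2 (Sharp orders).** *Let Assumptions 2 and 3 hold, let $\phi(z)=|z|^p$ with $p\ge1$, and let $Z_0$ belong to a trapping interval. Store random memories on a cycle of length $L$. Fix $\eta>0$ and $b\ge1+p/2$, and let $N^{-b}\le\varepsilon\le1$ and $N^{-b}\le\sigma\le N^{-1/2}$. There are constants $c,C,C'>0$ such that the following hold as $N\to\infty$.*

1. *If $C\le L\le cN^{1+p/2}$ and $\varepsilon\le c/\log N$, then with probability tending to one the three conclusions of Theorem 1 hold, with $\lambda=0$, for all $k<N^b$. In particular, the whole cycle is retrieved.*
2. *If $L\ge CN^{1+p/2}$, then with probability tending to one no neuron changes sign during $[0,N^b]$.*
3. *If $L\le CN^{1+p/2}$ and $\varepsilon\ge C'\bar t/\log N$ for a fixed $\bar t>0$, then $\int_0^{\bar t}|\langle\xi^{\nu_1},\Psi(x)\rangle|\,dt\to0$ in probability.*

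Above capacity the network fails by freezing. The self-coupling holds every neuron in its initial state, so even the first transition does not occur.

## 5 Analytical illustration

Take SmoothF and $\phi(z)=|z|$, so that $H(\alpha)=\alpha^2$ and $\psi(\gamma)=1-1/\alpha$. At zero load, the fixed points of the update are the numbers $X^2$ with $X>1$ and
$$
\kappa(X-1)^2(2X+1)=2X^5 .
$$
For $\kappa>\kappa_{\rm crit}\simeq12.74$ there are two, $\bar Z_1<\bar Z_2$, and the left side exceeds the right side between the corresponding roots [Betteti et al., 2026b, Appendix D].

At load $\lambda$, put $z=Ze^{-T}$ and $d=d(T)$. The escape condition (6) becomes

$$
Z^+=z^2+d\,(2z+d-1). \tag{8}
$$

Since $z+d>1$, the second term is positive for every $\lambda>0$. The zero-load relation $Z^+=z^2$ therefore fails once $L$ is a positive multiple of $N^{3/2}$. The condition for self-sustained retrieval nevertheless remains sufficient over an explicit range of loads.

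**Corollary 3 (Explicit capacity bound).** *Let $\kappa>\kappa_{\rm crit}$ and $Z_0>\bar Z_1$. Store random memories on a cycle of length $L\to\infty$ with*
$$
\frac{L}{N^{3/2}}\to\ell<\frac{\sqrt{\pi/2}}{\kappa}.
$$
*Fix $\eta>0$ and $b\ge3/2$. Suppose that $\varepsilon,\sigma\ge N^{-b}$, $\sigma\to0$ and $\varepsilon\log N\to0$. With probability tending to one, the three conclusions of Theorem 1 hold for all $k<N^b$, with $\lambda=\ell\sqrt{2/\pi}$.*

Appendix E proves the corollary. It also shows that, for Tanh and SmoothF, every $p\ge1$ and every $Z_0>1$, a trapping interval containing $Z_0$ exists once $\kappa$ is large enough.

## 6 Limitations and future research

Several questions remain open. First, Theorem 2 determines the order of the capacity but not its constant. Finding the constant appears to require the regime $d\ge1$, in which single neurons can be bistable. Second, Theorem 1 uses hypotheses that a statement about loss of stability does not need: a transversal crossing, the absence of mixed equilibria beyond the threshold, some additional regularity of $\phi$ and $\psi$, and in-degree at most one. Third, its constant $\delta$ comes from a compactness argument and is not explicit. Fourth, repeated laps of a short cycle are not covered, because the successor then retains saliency from its previous visit. Finally, our positive results use noise. Noise is necessary for orthogonal memories with our initial condition, but random overlaps may be able to replace it.

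---

# Appendix

## A The IDP Hopfield model: assumptions and planar dynamics

**Assumption 1 (Saliency).** The function $\phi$ is even and continuous, with $\phi(0)=0$. It is $C^1$ and strictly increasing on $(0,\infty)$, and $\phi'(s)/(ps^{p-1})\to1$ as $s\downarrow0$, for some $p\ge1$.

**Assumption 2 (Activation).** The function $\psi$ is odd, $C^1$ on $\mathbb R$ and $C^2$ on $(0,\infty)$, with $\psi(+\infty)=1$ and $\psi'(0)=1$. Its derivative is positive and strictly decreasing on $[0,\infty)$.

Strict concavity gives $\gamma\psi'(\gamma)<\psi(\gamma)$ for $\gamma>0$. Hence $f'>0$, the function $H$ is increasing and $C^1$, and $H(\alpha)>\alpha$. We set $f^{-1}(1)=0$.

**Assumption 3 (No mixed states beyond the threshold).** If $\alpha>1$ and $\beta\ge H(\alpha)$, then (4) has no equilibrium with $a_1a_2\ne0$.

**Lemma 1.** *Tanh and SmoothF satisfy Assumption 3.*

*Proof.* By symmetry, it suffices to show that an equilibrium with $a_1,a_2>0$ has $\beta<H(\alpha)$.

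For Tanh, define $u>a_1$ by $\cosh^2u=\cosh^2a_1+\sinh^2a_2$. The equilibrium equations are
$$
\alpha=\frac{2a_1}{\sinh2a_1}\cosh^2u,\qquad \beta=\frac{2a_2}{\sinh2a_2}\cosh^2u.
$$
Since $s/\sinh s$ decreases, $\alpha>2u\cosh^2u/\sinh 2u=f(u)$. Therefore $H(\alpha)>\cosh^2u>\beta$.

For SmoothF with $a_1\ge a_2$, put $q=a_1^2-a_2^2$. The equations give $\beta=1+2a_1+q$ and $\alpha=a_1\beta/(a_1+q)$. Since $a_1^2\beta-(a_1+q)^2=(2a_1+q)a_2^2>0$, we get $\beta<\alpha^2=H(\alpha)$. If $a_1<a_2$, the same formulas with the roles exchanged give $\beta<\alpha$. ∎

**Lemma 2 (Planar jump).** *Let $\alpha>1$, $\beta\ge H(\alpha)$ and $0<r<\gamma$. Suppose that a solution of (4) stays within distance $r$ of $(\gamma,0)$ for all times $s\le0$. Then it is either the constant $(f^{-1}(\alpha),0)$, or it converges to one of $(0,\pm f^{-1}(\beta))$ as $s\to+\infty$.*

*Proof.* System (4) is a symmetric two-neuron Hopfield network with memories $(1,1)$ and $(1,-1)$. Its forward orbits are bounded, and its energy strictly decreases along nonconstant orbits [Hopfield, 1984]. By Assumption 3, its equilibria are $0$, $(\pm f^{-1}(\alpha),0)$ and $(0,\pm f^{-1}(\beta))$. Their energies per neuron are $0$, $\mathcal E(\alpha)$ and $\mathcal E(\beta)$, where
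$$
\mathcal E(\alpha)=\min_{0\le v<1}\Bigl(-\tfrac12\alpha v^2+\int_0^v\psi^{-1}\Bigr).
$$
Thus $\mathcal E(\beta)<\mathcal E(\alpha)<0$.

By LaSalle's principle, the solution converges backward in time to an equilibrium in the disc, necessarily $(f^{-1}(\alpha),0)$. If it is not constant, its forward limit is an equilibrium with energy below $\mathcal E(\alpha)$. ∎

## B Memory manifolds: surveying the ground

Throughout the proofs, $c$ and $C$ denote positive constants that do not depend on $N$, $L$, $\varepsilon$, $\sigma$ or $\delta$.

### B.1 Proof of Proposition 1

For independent uniform sign vectors $\xi_j$ and deterministic weights $\mathbf w=(w_j)$, let
$$
R[\mathbf w]=\sum_jw_j\bigl(\xi_j\otimes\xi_j-I/N\bigr).
$$
We use the inequalities of Hoeffding and Bernstein and the usual net bounds [Vershynin, 2018, Chapters 2 and 4].

**Lemma 3.** *For $k\ge1$, with probability at least $1-e^{-kN}$,*
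$$
\|R[\mathbf w]\|\le Ck\bigl(N^{-1/2}|\mathbf w|_2+|\mathbf w|_\infty\bigr),\qquad \sup_{\|v\|\le1}|R[\mathbf w]v|_\infty\le Ck|\mathbf w|_2 .
$$

*Proof.* Fix $v$ with $\|v\|=1$. The variables $N\langle\xi_j,v\rangle^2-1$ are independent, centered and uniformly subexponential. By Bernstein's inequality,
$$
|\langle v,R[\mathbf w]v\rangle|\le C\bigl(\sqrt s\,|\mathbf w|_2+s|\mathbf w|_\infty\bigr)/N
$$
except with probability $2e^{-s}$. Also,

$$
(R[\mathbf w]v)_i=\frac1N\sum_j\sum_{l\ne i}w_jv_l\,\xi_{ji}\xi_{jl} \tag{9}
$$

is a weighted sum of independent signs with variance at most $|\mathbf w|_2^2/N$. Its modulus is therefore at most $\sqrt{2s/N}\,|\mathbf w|_2$ except with probability $2e^{-s}$. Take $s=CkN$, and take a union bound over $i$ and over a $1/4$-net of the sphere with at most $9^N$ points. ∎

The edges of the graph split into three matchings. Within a matching, the targets are independent of the sources. After conditioning on the sources, Lemma 3 thus applies to weights that depend on them.

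*Proof of Proposition 1.* Take $\tau=N^{-1/8}$. Condition 1 follows from Hoeffding's inequality and a union bound over at most $4L^2$ pairs.

Fix $y$ with $\|y\|\le\kappa$, and give the edge $j=(\nu\to\mu)$ the weight $w_j=\min\{|\langle\xi^\nu,y\rangle|,\tau\}^p$. Then
$$
S_\tau(y)=R[\mathbf w]+\frac1N\sum_jw_j\,I .
$$
The weights are independent, lie in $[0,\tau^p]$, and satisfy $\mathbb E\sum_jw_j\le CLN^{-p/2}\le CN$. By Bernstein's inequality, $N^{-1}\sum_jw_j$ is within $\tau^{1/4}$ of its mean except with probability $2e^{-cN^{17/16}}$. In that case $|\mathbf w|_2^2\le CN\tau^p$. Lemma 3, with $k=C_1\log N$ on each matching, then gives
$$
\|S_\tau(y)-\mathbb ES_\tau(y)\|\le\tau^{1/4}+CC_1\tau^{p/2}\log N
$$
outside an event of probability $2e^{-cN^{17/16}}+3e^{-C_1N\log N}$.

The maps $S_\tau$ and $\mathbb ES_\tau$ are $pL$-Lipschitz. The ball has an $N^{-p-2}$-net with $e^{O(N\log N)}$ points. For large $C_1$, the deviation therefore tends to zero uniformly on the ball, with probability tending to one. This proves condition 3.

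It remains to compute the mean for $y\in[-\kappa,\kappa]^N$. There $\sqrt N\langle\xi^\nu,y\rangle$ is a sum of independent terms bounded by $\kappa/\sqrt N$, has variance $\|y\|^2$, and is uniformly subgaussian. Apply the central limit theorem along any sequence on which $\|y\|$ converges. Uniform integrability and $\tau\sqrt N\to\infty$ give $N^{p/2}\mathbb Ew_j=c_p\|y\|^p+o(1)$, uniformly on the cube. This proves condition 2. ∎

### B.2 The synaptic matrix of isotropic memories

Here and in Appendix C, the memories are $(\lambda,\delta)$-isotropic with bound $\Lambda$, and $z$ has the form (2) with $y\in[-\kappa,\kappa]^N$. The numbers $\lambda$, $\Lambda$ and $Z_0$ are bounded. We write $o(1)$ for quantities that vanish as $\delta\to0$. We write $\omega(r)$ for functions, independent of the network, that vanish as $r\to0$. Put $\hat d=\lambda\|y\|^p$.

**Lemma 4 (Dimension-free bounds).** *For small $\delta$, the following hold uniformly in $t$ and $y$.*

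1. *$\|W(z)\|\le C$, and for fixed $t$ the map $y\mapsto W(z)$ is $C$-Lipschitz.*
2. *$\|W(z)\xi^\mu-(\phi(z_\mu)+\hat d)\xi^\mu\|=o(1)$ for every $\mu$.*
3. *Let $J$ be a set of at most two nodes, and let $\phi_J=\max_{j\notin J}\phi(z_j)$, with $\max\emptyset=0$. Let $q\in[0,1]$, and let $D$ be diagonal with entries in $[0,1]$ and $\|(D-qI)\mathbf 1\|\le r$. If $v\perp\xi^j$ for all $j\in J$, then*
$$
\langle v,W(z)Dv\rangle\le\Bigl(\max\{\hat d,\;q(\hat d+\phi_J)\}+\omega(r)+o(1)\Bigr)\|v\|^2 .
$$

*Proof.* By Gershgorin's theorem, any $O(\tau^{-2})$ memories have Gram matrix $I+O(\tau)$. For such a family and $\|u\|\le\kappa$,

$$
\Bigl\|\sum_j\theta_j\,\xi^j\otimes\xi^j\Bigr\|\le(1+o(1))\max_j|\theta_j|,\qquad \sum_j\langle\xi^j,u\rangle^2\le2\kappa^2 . \tag{10}
$$

The second bound shows that fewer than $\lceil2\kappa^2/\tau^2\rceil$ memories have $|\langle\xi^j,u\rangle|>\tau$. Hence the set $\mathcal I=J\cup\{\nu_0\}\cup\{j:|z_j|>\tau\}$ has $O(\tau^{-2})$ elements.

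Split $\phi(z_j)$ into $\phi(\min\{|z_j|,\tau\})$ and a remainder supported on $\mathcal I$. Since $\phi(s)=(1+o(1))s^p$ on $[0,\tau]$, the first parts contribute $S_\tau(y)+o(1)$. By (10), replacing the remainders by $\phi(z_j)$ on $\mathcal I$ costs $O(\phi(\tau))$. Thus, in operator norm,

$$
W(z)=\hat dI+\sum_{j\in\mathcal I}\phi(z_j)\,\xi^j\otimes\xi^j+o(1). \tag{11}
$$

This gives $\|W\|\le C$. With $J=\{\mu\}$ it gives statement 2, because $|\mathcal I|\tau^3=o(1)$.

The same splitting and condition 3 show that $\sum_{\nu\to\mu}|\langle\xi^\nu,u\rangle|^p\xi^\mu\otimes\xi^\mu$ has norm at most $C$ whenever $\|u\|\le\kappa$. For $y\ne y'$, take $u=\kappa(y-y')/\|y-y'\|$. Assumption 1 and Young's inequality give
$$
|\phi(z_\mu)-\phi(z'_\mu)|\le C\|y-y'\|\bigl(\phi(z_\mu)+\phi(z'_\mu)+|\langle\xi^\nu,u\rangle|^p\bigr)\qquad(\nu\to\mu).
$$
Summing against the positive semidefinite matrices $\xi^\mu\otimes\xi^\mu$ completes statement 1.

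For statement 3, let $U=\sum_{j\in\mathcal I\setminus J}\phi(z_j)\xi^j\otimes\xi^j$, so that $\|U\|\le\phi_J+o(1)$. Let $\Gamma=D-qI$, with positive part $\Gamma_+$.

Applying (10) to the predecessors of $\mathcal I$ gives $\sum_{j\in\mathcal I}z_j^2\le C$. So at most $Cs^{-2}$ terms of $U$ have $|z_j|>s$, and the others sum to a matrix of norm at most $2\phi(s)$. Since $\|\Gamma\xi^j\|\le r$ for every sign vector, taking $s=r^{1/3}$ gives $\|U\Gamma\|,\|U\Gamma_+\|\le\omega(r)$. By (11),
$$
\langle v,WDv\rangle\le q\hat d\,\|v\|^2+\langle v,(qU+\hat d\,\Gamma_+)v\rangle+(\omega(r)+o(1))\|v\|^2 .
$$

Positive semidefinite matrices satisfy
$$
\|A_1+A_2\|\le\max\{\|A_1\|,\|A_2\|\}+\|A_1A_2\|^{1/2}.
$$
Indeed, $(A_1+A_2)u=\theta u$ implies $(\theta I-A_1)(\theta I-A_2)u=A_1A_2u$. Apply this to $A_1=qU$ and $A_2=\hat d\,\Gamma_+$, and use $\|\Gamma_+\|\le1-q$. ∎

We use statement 3 with the diagonal matrix of divided differences, for which $\Psi(x)-\Psi(x')=D(x-x')$. The function $\psi'$ is even, bounded and uniformly continuous. Markov's inequality over the coordinates therefore gives, for every sign vector $\xi$,

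$$
\|x-\gamma\xi\|,\ \|x'-\gamma\xi\|\le r\quad\Longrightarrow\quad\|(D-\psi'(\gamma)I)\mathbf 1\|\le\omega(r). \tag{12}
$$

## C Slow saliency dynamics: changing gears

We first control one passage from a memory to its successor, and then iterate.

### C.1 One passage

The successor saliency is not exactly zero when a memory is entered. We therefore add to (5) a parameter $Y$ with $Y^2\le Q$, by setting $w(0)=Y$ and replacing $Q$ with $Q-Y^2$ in $d$.

Regularity is an open condition and $\Omega$ is compact. Hence there is $m\in(0,1)$ with the following properties for $(Z,Q)\in\Omega$ and $|Y|\le m$. The solution exists on $[0,T+m]$, both it and $T$ depend continuously on $(Z,Q,Y)$, and

$$
\begin{gathered}
Z,\,T,\,\gamma\ge m,\qquad \max\{d,\alpha\psi'(\gamma)\}\le1-m,\qquad w(T)\ge Ze^{-T}+m,\\
\beta-H(\alpha)\ge m(t-T)\quad\text{for }t\in[T,T+m].
\end{gathered} \tag{13}
$$

The bound on $w(T)$ uses $\beta(T)=H(\alpha(T))>\alpha(T)$.

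Fix an edge $\nu\to\mu$, and let $\xi=\pm\xi^\nu$ and $\xi'=\xi^\mu$. For a state of the network, put $Z=|z_\nu|$, $Q=\|y\|^2$ and $Y=\langle\xi,y\rangle$. We call it a *$\rho$-entry state* if

$$
(Z,Q)\in\Omega,\quad \|x-\gamma(0)\xi\|\le\rho,\quad \max_j|z_j|\le Z,\quad |Y|\le\rho,\quad |z_\mu-\langle\xi^\nu,y\rangle|\le\delta. \tag{14}
$$

Restart the clock at such a state, and define
$$
x^*(t)=\gamma(t)\xi,\qquad y^*(t)=e^{-t}y(0)+\bigl(w(t)-Ye^{-t}\bigr)\xi .
$$
Then $\dot y^*=-y^*+\kappa\Psi(x^*)$. Along the true trajectory, put $\hat\alpha=\phi(z_\nu)+\hat d$ and $\hat\beta=\phi(z_\mu)+\hat d$. The *arrival time* $t^+$ is the first time at which $\hat\beta\ge1$ and $x$ is within $\rho$ of one of $\pm f^{-1}(\hat\beta)\xi'$.

**Lemma 5 (One passage).** *There is $\rho_0>0$ with the following property. For all $\rho\in(0,\rho_0]$ and $\eta>0$, all sufficiently small $\delta$, all $0<\varepsilon,\sigma\le\delta$ and every $\rho$-entry state, with probability at least $1-p_{\rm fail}$,*
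$$
|t^+-T|\le\eta,\qquad \|y(t^+)-y^*(T)\|\le\eta,\qquad \|x-x^*\|\le2\rho\ \text{ on }[0,t^+-\eta].
$$

The accuracy $\eta$ can be chosen much smaller than $\rho$. This is what allows the lemma to be iterated indefinitely.

*Proof.* The constant $\rho_0\le m/4$ is fixed in Step 1. Suppose that the claim fails along a sequence of networks and entry states with $\delta\to0$. Pass to a subsequence on which $(Z,Q,Y)$ converges. Use the limit parameters to define $w$, $T$, $x^*$ and $y^*$, which changes them by $o(1)$. Put $\eta'=\min\{m,\eta\}/(2+2\kappa)$ and $q(t)=\psi'(\gamma(t))$.

We construct events $\mathcal N$ and $\mathcal S$ with

$$
\mathbb P(\mathcal N^c)\le C\varepsilon^{-1}e^{-N/(2\sigma)},\qquad \mathbb P(\mathcal S)\le\sqrt N\sigma^{-1}e^{-c/\varepsilon}. \tag{15}
$$

Their total probability is eventually at most $p_{\rm fail}$. For each network we can then choose a sample path in $\mathcal N\setminus\mathcal S$ that violates the conclusion. We obtain a contradiction by proving the conclusion along a subsequence of these paths.

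*Step 0: noise and slow errors.* Let $\varepsilon\,d\zeta=-\zeta\,dt+\sigma\sqrt\varepsilon\,dB$ with $\zeta(0)=0$, and let $\mathcal N=\{\sup_{[0,T+m]}\|\zeta\|\le\sqrt\sigma\}$. On an interval of length $\varepsilon$ we have $\mathbb E\sup\|\zeta\|\le C\sigma$. Also $\operatorname{Var}\langle v,\zeta(t)\rangle\le\sigma^2/(2N)$ for $\|v\|=1$. Gaussian concentration and a union bound over $C/\varepsilon$ intervals give the first bound in (15).

On $\mathcal N$, the process $\tilde x=x-\zeta$ is bounded in norm and satisfies
$$
\varepsilon\dot{\tilde x}=-\tilde x+W\Psi(\tilde x)+o(1).
$$
Let $\Delta=\|\tilde x-x^*\|$ and $E=\|y-y^*\|$. Since $\psi$ is $1$-Lipschitz,

$$
E(t)\le\kappa\int_0^t\Delta+o(1)\qquad\text{on }\mathcal N. \tag{16}
$$

By (2) and condition 1 of Definition 1, $z_j(t)=e^{-t}z_j(0)+O(E)+o(1)$ for $j\ne\mu$. Also $|z_\mu|=|w|+O(E)+o(1)$ and $\|y^*\|^2=(Q-Y^2)e^{-2t}+w^2+o(1)$. Hence, on every sample path,

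$$
|\hat\alpha-\alpha|+|\hat\beta-\beta|+|\hat d-d|\le CE+o(1),\qquad \hat d+\max_{j\ne\mu}\phi(z_j)\le\alpha+CE+o(1). \tag{17}
$$

*Step 1: fixation.* Fix $T'<T$. On $[0,T']$, the quantity $\max\{d,q\alpha,q\beta\}$ is bounded by a constant below one. By Lemma 4(2) and (17), $W\Psi(x^*)=x^*+O(E)+o(1)$. Lemma 4(3) with $J=\emptyset$ and (12) then give

$$
\varepsilon\dot\Delta\le-c\Delta+CE+o(1), \tag{18}
$$

as long as $\Delta$ and $E$ stay below a sufficiently small constant.

Since $\beta(0)\le\alpha(0)$, we have $\max\{d,q\alpha,q\beta\}\le1-m/2$ on an initial interval. On that interval the small constant can be chosen independently of the entry state, and we take $\rho_0$ below it.

Integrating (18) and using (16) gives $E(t)\le C\int_0^tE+o(1)$. Thus $E=o(1)$, and then

$$
\Delta(t)\le\rho e^{-ct/\varepsilon}+o(1). \tag{19}
$$

In particular, the smallness condition persists. At the end of the initial interval both errors are $o(1)$. The same argument therefore extends $E=o(1)$ and (19) to all of $[0,T']$.

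*Step 2: stalling beyond the threshold is improbable.* Let $t_a=T+\eta'/4$ and $t_b=T+\eta'/2$. By (13), $q\beta-1\ge4c_1$ on $[t_a,t_b]$ for some $c_1>0$. For a small constant $r_1\le1/2$, define
$$
\mathcal S=\bigl\{\|x-x^*\|+E\le r_1\ \text{ on }[t_a,t_b]\bigr\}.
$$
Let $g=(B(t_a+\varepsilon)-B(t_a))^\top\xi'/\sqrt{N\varepsilon}$, a standard Gaussian. In the fast time $s=(t-t_a)/\varepsilon$, write
$$
B(t)-B(t_a)=g\sqrt{\varepsilon/N}\,\min\{s,1\}\,\xi'+\tilde B(t).
$$
The variable $g$ is independent of $\tilde B$ and of the past up to $t_a$. Condition on these two.

Suppose that two values $g>g^\circ$ give solutions $(x,y)$ and $(x^\circ,y^\circ)$ in $\mathcal S$. The differences $u=x-x^\circ$ and $v=y-y^\circ$ vanish at $s=0$ and satisfy
$$
u'=-u+WDu+O(\|v\|)+h\,\mathbb 1_{\{s\le1\}}\,\xi',\qquad v'=\varepsilon(-v+\kappa Du),
$$
where $h=\sigma(g-g^\circ)/\sqrt N$. The term $O(\|v\|)$ comes from Lemma 4(1).

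We now use an invariant cone. Write $u=u_1\xi'+u_\perp$ with $u_\perp\perp\xi'$, and let $n=\|u_\perp\|+\varepsilon^{-1/2}\|v\|$. By Lemma 4(2), (12) and (17), both $WD\xi'$ and $DW\xi'$ are within $\omega(r_1)+o(1)$ of $q\beta\xi'$. By Lemma 4(3) with $J=\{\mu\}$, together with (13) and (17), we have $\langle u_\perp,WDu_\perp\rangle\le\|u_\perp\|^2$ when $r_1$ and $\delta$ are small. For $r_1$ and $\delta$ small enough, it follows that
$$
u_1'\ge(q\beta-1)u_1-\tfrac{c_1}2(|u_1|+n)+h\,\mathbb 1_{\{s\le1\}},\qquad n'\le\tfrac{c_1}2(|u_1|+n).
$$
The function $\chi=u_1-n$ is positive for small $s>0$. While it is nonnegative, $\chi'\ge2c_1\chi+h\mathbb 1_{\{s\le1\}}$. Thus $\chi(s)\ge he^{2c_1(s-1)}$ for $1\le s\le\eta'/(4\varepsilon)$.

Since $\chi\le\|u\|\le1$, we obtain $h\le e^{-c/\varepsilon}$. The values of $g$ that lead to $\mathcal S$ therefore form a set of diameter at most $\sqrt N\sigma^{-1}e^{-c/\varepsilon}$. This proves the second bound in (15).

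*Step 3: reduction to the plane.* Return to the chosen paths in $\mathcal N\setminus\mathcal S$. Fix a small $r\in(0,m/4]$. Let $t_e$ be the first time after $T/2$ at which $\Delta=r$, capped at $T+\eta'$. Along a subsequence $t_e\to t_*$, and $t_*\ge T$ by Step 1. By (16) and (19),

$$
E(t)\le\kappa r\,(t-T)_++o(1)\qquad(t\le t_e). \tag{20}
$$

Write $\tilde x=x_\parallel+x_\perp$, where $x_\parallel=a_1\xi+a_2\xi'$ is the orthogonal projection onto the span of $\xi$ and $\xi'$. By (3) and Lemma 4(2),

$$
W\Psi(\tilde x)=\hat\alpha G_+(a)\xi+\hat\beta G_-(a)\xi'+WDx_\perp+o(1), \tag{21}
$$

where $D$ is the matrix of divided differences between $\tilde x$ and $x_\parallel$.

On $[T/2,t_e]$, both points are within $r$ of $x^*$. For small $r$, Lemma 4(3) with $J=\{\nu,\mu\}$ therefore gives
$$
\varepsilon\tfrac{d}{dt}\|x_\perp\|\le-\tfrac m2\|x_\perp\|+o(1).
$$
Since $x_\perp(T/2)=o(1)$, we have $x_\perp=o(1)$ up to $t_e$. By (21), $\|W\|\le C$ and Gronwall's inequality, this remains true up to $t_e+\varepsilon s$ for each fixed $s>0$.

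Now take any times $\hat t\le t_e$ converging to some $t\in[T,t_*]$. Along a subsequence, $(\hat\alpha,\hat\beta)(\hat t)$ converges to a pair $(\alpha^\circ,\beta^\circ)$. By (17) and (20), this pair is within $Cr(t-T)$ of $(\alpha,\beta)(t)$. If $r$ is small, (13) gives $\alpha^\circ>1$ and $\beta^\circ\ge H(\alpha^\circ)$.

The slow variables change by $o(1)$ on bounded intervals of fast time. By (21), a further subsequence of $s\mapsto a(\hat t+\varepsilon s)$ thus converges, locally uniformly on $\mathbb R$, to a solution of (4) with parameters $(\alpha^\circ,\beta^\circ)$. This limit stays within $r$ of $(\gamma(t),0)$ for $s\le0$, so Lemma 2 applies to it.

*Step 4: exit and arrival.* If $t<t_*$, the limit stays in that disc for all $s$. By Lemma 2 it is the constant $(f^{-1}(\alpha^\circ),0)$. The times $\hat t$ were arbitrary, so (17) gives $\Delta\le CE+o(1)$ uniformly on compact subsets of $[T,t_*)$. By (16) and Gronwall's inequality, $\Delta$ and $E$ are $o(1)$ there. Since $E$ is uniformly Lipschitz and $E(T)=o(1)$, also $E(t_e)=o(1)$.

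If $t_*>t_b$, the chosen paths would eventually lie in $\mathcal S$. Hence $t_*\in[T,T+\eta'/2]$, and eventually $\Delta(t_e)=r$.

Apply Step 3 with $\hat t=t_e$. Now $(\alpha^\circ,\beta^\circ)=(\alpha,\beta)(t_*)$, and at $s=0$ the limit orbit is at distance $r$ from $(f^{-1}(\alpha^\circ),0)$. By Lemma 2 it converges to one of $(0,\pm f^{-1}(\beta^\circ))$. Consequently $t^+\le t_e+O(\varepsilon)$.

Before $t_e$, the distance from $x$ to the line $\mathbb R\xi'$ is at least $3m/4-o(1)>\rho$, so $t^+\ge t_e$. Therefore $t^+\to t_*$ and $E(t^+)=o(1)$. As $y^*$ is $2\kappa$-Lipschitz, the first two conclusions follow from the choice of $\eta'$. The third follows from (19), since eventually $t^+-\eta\le T-\eta/2$. This is the required contradiction. ∎

### C.2 Proof of Theorem 1

Choose $\rho\le\min\{\rho_0,\eta/8\}$ so small that, for $|Y|\le\rho$, the quantities
$$
T,\qquad \gamma(\cdot),\qquad f^{-1}(\beta(T)),\qquad w(T),\qquad (Q-Y^2)e^{-2T}+w(T)^2
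$$
differ by at most $\eta/8$ from their values at $Y=0$, uniformly on $\Omega$. We apply Lemma 5 with an accuracy $\eta_2$ much smaller than $\rho$, and take $\delta\le\eta_2$ small.

Let $t_{k+1}$ be the arrival time of the passage that starts at $t_k$, and let $s_{k+1}$ be the sign attained. We show by induction that the state at $t_k$ satisfies (14), provided that all earlier passages satisfied Lemma 5 and $(Z_j,Q_j)\in\Omega$ for $j\le k$. This is immediate for $k=0$.

After a successful passage,

$$
y(t_{k+1})=e^{-T}y(t_k)+s_k\bigl(w(T)-Ye^{-T}\bigr)\xi^{\nu_k}+O(\eta_2),\qquad 0\le w(T)-Ye^{-T}\le\kappa . \tag{22}
$$

By (2), $Z_{k+1}=w(T)+O(\eta_2)$, and every other saliency has modulus at most $Z_ke^{-T}+O(\eta_2)$. The gap in (13) gives the third condition in (14). The second condition holds by the definition of the arrival time.

For $j\ne\nu_k$, (22) gives
$$
|\langle\xi^j,y(t_{k+1})\rangle|\le e^{-m}|\langle\xi^j,y(t_k)\rangle|+C\eta_2 .
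$$
We have $y(0)=0$, and any previous visit to $\nu_{k+1}$ was at least $1/\delta$ steps earlier. Iterating,
$$
|\langle\xi^{\nu_{k+1}},y(t_{k+1})\rangle|\le\kappa e^{-m(1/\delta-1)}+\frac{C\eta_2}{1-e^{-m}}\le\rho .
$$
This is the fourth condition.

The difference in the fifth condition vanishes unless the next node of the walk is $\nu_0$. In that case at least $1/\delta-1$ passages have occurred, each of duration at least $m/2$. The difference is then at most $Z_0e^{-m(1/\delta-1)/2}\le\delta$. This completes the induction.

Equation (22) also gives $Q_{k+1}=(Q_k-Y^2)e^{-2T}+w(T)^2+O(\eta_2)$. Together with Lemma 5 and the choice of $\rho$, these estimates prove the three conclusions. By the strong Markov property, each passage fails with conditional probability at most $p_{\rm fail}$. A union bound over $K$ passages finishes the proof. ∎

## D Sequence capacity: gridlock

We prove the three parts of Theorem 2 in turn.

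### D.1 Retrieval below capacity

Let $\Omega$ be the product of the trapping interval with $[0,\kappa^2]$. Decrease $\eta$ so that the $\eta$-neighborhood of the image of the interval lies inside the interval. Since $Q_k\le\kappa^2$ always holds, conclusion 3 of Theorem 1 keeps $(Z_k,Q_k)$ in $\Omega$.

Take $\Lambda$ from Proposition 1 with $\ell_0=1$, and $\delta$ from Theorem 1 with $\lambda=0$. Memories that are $(\lambda_N,\delta_N)$-isotropic are also $(0,\delta_N+\lambda_N\kappa^p)$-isotropic. The theorem therefore applies when $c$ is small, $N$ is large and $L\ge1/\delta$. Finally,
$$
\lceil N^b\rceil\,p_{\rm fail}\le2N^{2b+1/2-\delta/c}+2N^{3b}e^{-N/2}\to0
$$
for small $c$. ∎

### D.2 Freezing above capacity

Multiply neuron $i$ by $\xi_i^{\nu_0}$. Then $\xi^{\nu_0}=\mathbf 1$, and the other memories remain random. Put $\ell=L/N^{1+p/2}\ge1$, $\vartheta=N^{-1/4}$ and $\|v\|_\star=\max\{\|v\|/\vartheta,|v|_\infty\}$. We have
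$$
W=\phi(z_{\nu_0})\,\mathbf 1\otimes\mathbf 1+V(y),\qquad V(y)=\sum_{\nu\to\mu,\ \mu\ne\nu_0}|\langle\xi^\nu,y\rangle|^p\,\xi^\mu\otimes\xi^\mu .
$$

**Lemma 6.** *With probability tending to one uniformly in $\ell\ge1$, there are scalars $d(u)\ge c\ell$ such that*
$$
\bigl\|\bigl(V(\mathbf 1+u)-d(u)I\bigr)(\mathbf 1+u')\bigr\|_\star\le C\ell^{3/4}\qquad\text{whenever }\|u\|,\|u'\|\le\vartheta .
$$

*Proof.* Let $\varrho=\ell^{1/(4p)}\vartheta$. Let $\sum'$ run over the sources $\nu$ of the $L-2$ edges that avoid $\nu_0$. With probability tending to one,

$$
\max_{\nu\ne\nu_0}|\langle\xi^\nu,\mathbf 1\rangle|\le\varrho,\qquad {\sum}'\langle\xi^\nu,v\rangle^2\le\frac{CL}N\|v\|^2\ \ \forall v,\qquad {\sum}'|\langle\xi^\nu,\mathbf 1\rangle|\ge\frac{cL}{\sqrt N}. \tag{23}
$$

These follow, respectively, from Hoeffding's inequality, Lemma 3 with unit weights, and Chebyshev's inequality.

Set $d(u)=N^{-1}\sum'|\langle\xi^\nu,\mathbf 1+u\rangle|^p$. By (23) and Cauchy–Schwarz, $\sum'|\langle\xi^\nu,\mathbf 1+u\rangle|\ge(c-C\vartheta)L/\sqrt N$. Jensen's inequality gives $d(u)\ge c\ell$.

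The edge $\nu_0\to\nu_1$ contributes a vector of $\star$-norm at most $C\varrho/\vartheta\le C\ell^{1/4}$. Split the remaining edges into matchings. Condition on the sources of one matching, assuming that they satisfy the first two bounds in (23). Put $\mathbf w(u)=(|\langle\xi^\nu,\mathbf 1+u\rangle|^p)_\nu$ and $R(u)=R[\mathbf w(u)]$. It remains to bound $R(u)(\mathbf 1+u')$.

All the overlaps involved are at most $2\varrho$ in modulus. Also $\varrho^{p-1}\sqrt{L/N}\le\ell^{3/4}/\vartheta$ and $\varrho^{p-1}\le\ell^{1/4}$. Hence
$$
|\mathbf w(0)|_2\le C\ell^{3/4}/\vartheta,\qquad |\mathbf w(0)|_\infty\le\ell^{1/4}\vartheta,
$$
$$
|\mathbf w(u)-\mathbf w(v)|_2\le C\ell^{3/4}\|u-v\|/\vartheta,\qquad |\mathbf w(u)-\mathbf w(v)|_\infty\le C\ell^{1/4}\|u-v\| .
$$

Except with probability $e^{-N}$, Lemma 3 gives $\|R(0)\|\le C\ell^{3/4}\vartheta$ and $|R(0)u'|_\infty\le C\ell^{3/4}$ for all $\|u'\|\le\vartheta$. By (9) and Hoeffding's inequality, $|R(0)\mathbf 1|_\infty\le\ell^{3/4}$ except with probability $2Ne^{-c\sqrt N}$. Thus $\|R(0)(\mathbf 1+u')\|_\star\le C\ell^{3/4}$.

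For a matrix, write $\|R\|_\star=\sup_{\|v\|\le1}\|Rv\|_\star$. For fixed $u$ and $v$, Lemma 3 gives
$$
\|R(u)-R(v)\|_\star\le Ck\,\ell^{3/4}\|u-v\|/\vartheta
$$
except with probability $e^{-kN}$.

We now chain these bounds. Take $2^{-j}\vartheta$-nets of the ball of radius $\vartheta$, with at most $(3\cdot2^j)^N$ points, starting from $\{0\}$ at $j=0$. Link each point of level $j\ge1$ to a nearest point of level $j-1$, and use $k=3j$ on that link. The total failure probability is at most $\sum_{j\ge1}(6e^{-3})^{jN}\to0$. Summing along chains and using continuity gives $\sup_u\|R(u)-R(0)\|_\star\le C\ell^{3/4}$. Since $\|\mathbf 1+u'\|\le2$, the lemma follows. ∎

*Proof of part 2.* The argument uses the contraction of a cone by a concave map, in the spirit of Krasnosel'skii [1964]. Let
$$
\bar v=\langle\mathbf 1,v\rangle,\qquad [v]=\max\Bigl\{\frac{\|v-\bar v\mathbf 1\|}{\vartheta},\ \max_iv_i-\min_iv_i\Bigr\},\qquad \mathcal C_\theta=\{v:[v]\le\theta\bar v\}.
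$$
Then $[\cdot]$ is a seminorm with $[v]\le2\|v\|_\star$, and $\mathcal C_\theta$ is a closed convex cone.

Let $x(0)=\gamma_0\mathbf 1$ and $q_0=\sup_{s\ge\gamma_0/2}s\psi'(s)/\psi(s)$. Strict concavity and boundedness of $\psi$ give $q_0<1$. Fix $\theta\in(0,1/4)$ and constants with $q_0/(1-\theta)<q_1<q_2<1$.

Define $\zeta$ and $\tilde x$ as in Step 0 of Lemma 5, so that $\varepsilon\dot{\tilde x}=-\tilde x+W\Psi(x)$. Fix a small $c_0>0$. Since $\sigma\le N^{-1/2}$, we have $|\zeta|_\infty\le c_0\vartheta$ on $[0,N^b]$, except with probability $CN^{2b+1}e^{-c\sqrt N}$. On this event and that of Lemma 6, we claim that

$$
\tilde x\in\mathcal C_\theta,\qquad \min_i\tilde x_i\ge\tfrac34\gamma_0 \tag{24}
$$

holds throughout $[0,N^b]$ when $\ell$ is large. This implies that every $x_i$ stays positive.

Suppose that (24) holds up to some time. Put $v=\Psi(x)$ and $x_{\min}=\min_ix_i\ge\gamma_0/2$. The function $\psi$ is $\psi'(x_{\min})$-Lipschitz on $[x_{\min},\infty)$. For small $c_0$, therefore,
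$$
[v]\le\psi'(x_{\min})[x]\le q_0\frac{\psi(x_{\min})}{x_{\min}}\Bigl(\frac{\theta(x_{\min}+c_0)}{1-\theta}+2c_0\Bigr)\le q_1\theta\,\bar v .
$$
Thus $v\in\mathcal C_{q_1\theta}$. The same is true of $y$, which is a positive combination of past values of $v$. By homogeneity and Lemma 6,
$$
V(y)v=\bar y^{\,p}\,d(u)\,(v+\bar v\,\mathbf r),\qquad d(u)\ge c\ell,\qquad \|\mathbf r\|_\star\le C\ell^{-1/4},
$$
where $y=\bar y(\mathbf 1+u)$. For large $\ell$ it follows that

$$
Wv\in\mathcal C_{q_2\theta},\qquad \min_i(Wv)_i\ge\Bigl(\phi(z_{\nu_0})+\tfrac12c\ell\,\bar y^{\,p}\Bigr)\psi\bigl(\tfrac34\gamma_0-c_0\bigr). \tag{25}
$$

We have $\phi(Z_0)\psi(\frac34\gamma_0)>\frac34\gamma_0$ and $z_{\nu_0}(t)\ge Z_0e^{-t}-\kappa t$. For small $c_0$, the lower bound in (25) thus exceeds $\frac34\gamma_0$ on an interval $[0,t']$ that does not depend on $\ell$. For $t\ge t'$ we have $\bar y\ge\kappa(1-e^{-t'})\psi(\gamma_0/2)$, so the same holds once $\ell$ is large.

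Finally, $\tilde x(t)$ is a convex combination of $\gamma_0\mathbf 1$ and past values of $Wv$. Both conditions in (24) therefore hold strictly, and by continuity they cannot fail on $[0,N^b]$. ∎

### D.3 Insufficient timescale separation

We use a cavity argument [Mézard et al., 1987]. Delete the two edges at $\nu_1$, and let $(x^\circ,y^\circ)$ solve the resulting system with the same noise. This trajectory is independent of $\xi^{\nu_1}$. Hence
$$
b^\circ(t)=|\langle\xi^{\nu_1},\Psi(x^\circ)\rangle|+|\langle\xi^{\nu_1},y^\circ\rangle|
$$
satisfies $\mathbb Eb^\circ(t)\le(1+\kappa)N^{-1/2}$.

Restoring the two edges changes the field $W\Psi(x^\circ)$ by at most $Cb^\circ(t)$ in norm. On the event of Proposition 1, Lemma 4(1) shows that the full field is $C$-Lipschitz in $(x,y)$. Gronwall's inequality gives, for a constant $C_2$,
$$
\sup_{t\le\bar t}\bigl(\|x-x^\circ\|+\|y-y^\circ\|\bigr)\le\frac{C_2}\varepsilon\,e^{C_2\bar t/\varepsilon}\int_0^{\bar t}b^\circ .
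$$
If $\varepsilon\ge4C_2\bar t/\log N$, the right side has expectation $O(N^{-1/4}\log N)$. Since $|\langle\xi^{\nu_1},\Psi(x)\rangle|\le b^\circ+\|x-x^\circ\|$, part 3 follows with $C'=4C_2$. ∎

## E Derivations for the illustration

Write $z=Ze^{-t}$. The substitution $u=Ze^{-s}$ in the solution of (5) gives

$$
w=\kappa z\int_z^Z\psi(\gamma)\,u^{-2}\,du, \tag{26}
$$

where $\gamma$ is evaluated at the time when the source amplitude equals $u$.

**Proof of Corollary 3.** We have $\lambda\kappa<1$. Choose $X>1$ with $\bar Z_1<X^2<\min\{Z_0,\bar Z_2\}$. Then

$$
\kappa\Bigl(1-\frac1X\Bigr)>\frac{\kappa(X-1)^2(2X+1)}{2X^3}>X^2 . \tag{27}
$$

Let $\Omega=[X^2,Z_0+\kappa]\times[0,\kappa^2]$. We show that every point of $\Omega$ is regular and has $Z^+\in(X^2,\kappa)$.

*Bounds.* Since $0\le w\le\kappa(1-e^{-t})$, we have $w<\kappa$ and $d\le\lambda\kappa<1$.

*Existence of the escape.* While $z\ge X$, we have $\alpha\ge z>1$. If the escape occurs with $z>X$, then (8) gives $Z^+>X^2$. Otherwise, at the time when $z=X$, (26) gives
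$$
w\ge\kappa X\int_X^{X^2}\Bigl(1-\frac1u\Bigr)\frac{du}{u^2}=\frac{\kappa(X-1)^2(2X+1)}{2X^3}>X^2 .
$$
From then until the escape, $w\ge X^2$ implies $\alpha^2\ge\beta\ge X^2$, and hence $\dot w\ge\kappa(1-1/X)-w$. By (27), the inequalities $w>X^2$ and $\alpha>X$ persist. But $\alpha<z+1$ and $z\to0$. The escape therefore occurs in finite time, with $Z^+>X^2$.

*Transversality.* Differentiating (5) gives $\dot d=-d+\theta$ with $0\le\theta\le\lambda\kappa<1$. Thus $\dot\alpha=-\alpha+\theta$ and $\dot\beta=-\beta+\kappa\psi(\gamma)+\theta$. At the escape time, where $\beta=\alpha^2$,
$$
\frac{d}{dt}(\beta-\alpha^2)=\alpha^2-(2\alpha-1)\theta+\kappa\psi(\gamma)\ge(\alpha-1)^2+\kappa\psi(\gamma)>0 .
$$

*Iteration.* By compactness, for small $\eta$ the update in Theorem 1 keeps $(Z_k,Q_k)$ in $\Omega$. Since $c_1=\sqrt{2/\pi}$, Proposition 1 makes the memories $(\lambda,\delta)$-isotropic with probability tending to one, for every fixed $\delta$. The assumptions on $\varepsilon$ and $\sigma$ give $N^bp_{\rm fail}\to0$, and Theorem 1 applies. ∎

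At $\lambda=0$, this proof also shows that $[X^2,Z_0+\kappa]$ is a trapping interval.

**Trapping intervals for large gain.** Let $\lambda=0$ and $\phi(z)=|z|^p$, and let $\psi$ be Tanh or SmoothF. Then
$$
\frac{\beta}{H(\alpha)}=\Bigl(\frac wz\Bigr)^p\,\frac{\gamma\psi'(\gamma)}{\psi(\gamma)} .
$$
The first factor has positive derivative for $t>0$. The second equals $2\gamma/\sinh2\gamma$ or $1/(1+\gamma)$, so it increases as $\gamma$ decreases. Every escape is therefore transversal.

Let $h(z)=H(z^p)^{1/p}$. This function is increasing, exceeds $z$, and tends to $1$ as $z\downarrow1$. Given $Z_0>1$, define $z_*\in(1,Z_0)$ by $h(z_*)=Z_0$. Take $\kappa$ so large that
$$
\kappa\int_{z_*}^{Z_0}\psi\bigl(f^{-1}(u^p)\bigr)\,u^{-2}\,du>Z_0 .
$$
For $Z\ge Z_0$, (26) gives $w>h(z_*)$ when $z=z_*$. The escape thus occurs at some $z>z_*$, and $Z_0<h(z)=Z^+<\kappa$. Hence $[Z_0,Z_0+\kappa]$ is a trapping interval. ∎
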